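# The Maximum-Entropy Limit of Composite Quasi-Likelihood Estimation in Wide Dynamic Panels with Latent Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper derives the probability limit of Chu's (2017) composite quasi-likelihood (CQL) estimator of panels with latent groups when the number of units $N$ is much larger than the number of periods $T$. If $T\log T/N\to0$ and the covariates have group-specific trends, the estimated slopes converge to the points of the parameter space that give the true slopes barycentric coordinates of maximal entropy. These coordinates are the limiting classification frequencies. The slope of the largest estimated group goes to the boundary, a positive fraction of units is misclassified, and the variance estimate vanishes at an explicit exponential rate. The result covers error-correction models with stationary or unit-root covariates and spatially dependent errors. For stationary covariates, we also show that the estimator is consistent if and only if $T/N\to\infty$, that its information criterion counts the vertices of a polytope enclosing the true slopes, and that a ridge penalty restores the oracle property.

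*Keywords:* dynamic panels, latent groups, composite quasi-likelihood, pseudo-true value, entropy, vector balancing.

## 1 Introduction

This paper asks what the CQL estimator of Chu (2017) (**Chu**, henceforth) estimates when $N\gg T$. The estimator is designed for models such as

$$\Delta y_{i,t}=\mu_i+\phi_{g_i}(y_{i,t-1}-\theta_{g_i}x_{i,t})+\epsilon_{i,t},\qquad i\le N,\ t\le T,\tag{1.1}$$

where the group $g_i$ of each unit is unknown. It averages the residuals over units before squaring them, and minimizes over slopes and memberships. Averaging leaves a single fixed effect, so the method avoids the usual bias of dynamic panels when $T$ is small relative to $N$. However, averaging also leaves only $T$ numbers to be fitted by exponentially many assignments. We show that this overfitting has a deterministic and explicit limit.

To be specific, take one regressor with group-specific trends, two equally large groups with slopes $\pm\beta_0$, and the parameter space $[-B,B]$, where $B>\beta_0>0$. If $T/N\to0$, the estimated slopes converge to $\pm B$ and the misclassified fraction converges to $\frac12(1-\beta_0/B)$. Neither limit depends on the error variance.

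**Heuristics**

Let $q_{gc}$ be the fraction of true group $g$ that receives label $c$, and let $b_c$ be the slope of that label. The group trends are fitted as soon as $\sum_cq_{gc}b_c$ equals the true slope of group $g$ for every $g$. About $e^{NH(q)}$ assignments share these fractions, where $H$ is an entropy. Their residuals are scattered in $\mathbb R^T$, so the smallest should be $e^{-NH(q)/T}$ times as long as a typical one. The criterion therefore rewards entropy, and the true classification has none.

**Relation to the Existing Works**

Bonhomme and Manresa (2015) and Su, Shi, and Phillips (2016) classify units by their individual fit and obtain oracle properties as $N,T\to\infty$. Dzemski and Okui (2021) allow some units to be misclassified. For such estimators, pseudo-true values of the K-means type arise when $T$ is fixed, and they approach the truth as $T$ grows (see Nishi and Okui (2026)). The pseudo-true value found here persists as $T\to\infty$. To our knowledge the CQL classifier has been studied only in **Chu**, whose Theorems 5, 7 and 11 assert consistency, an oracle property and consistent selection of the number of groups. Remark 5.2 explains why those theorems do not apply.

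The closest mathematical work is Gamarnik and Zadik (2017). They use a conditional second moment to find the least-squares error in regression with sparse binary coefficients and an i.i.d. Gaussian design, and they exhibit overfitting below a threshold. In their problem the possible coefficient values are known, whereas here these values are the object of estimation. The exponential scale is familiar from number partitioning (Karmarkar, Karp, Lueker, and Odlyzko (1986)) and from Turner, Meka, and Rigollet (2020), who balance $N$ independent Gaussian vectors in dimension $o(N)$. Becchetti et al. (2022) treat non-zero targets in lower dimension. Rounding a fractional solution and then correcting the remainder by a subset sum is an idea from random integer programming (Dyer and Frieze (1989)). Nested polytopes are discussed in Gillis and Glineur (2012).

**Computational Consideration**

Our theorems concern global optima, and we make no claim about the convergence of any algorithm. Lemma 1 nevertheless applies to every algorithm: an output with criterion value at most $e^{-2hN/T}$ must have classification entropy at least $h-o_p(1)$.

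**Contributions**

First, we identify the limit of the estimator and the exact exponent of its variance estimate, allowing for lagged responses, unit roots and spatial dependence. Second, for stationary covariates, we find the exact condition on $N$ and $T$ for consistency, and the limit of the selected number of groups. Third, we show that a ridge penalty removes the problem.

**Outline**

Sections 2 to 4 set up the model and the estimator, and Section 5 states the results. All proofs are in the Supplemental Material that follows the conclusion.

## 2 Notations

The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\iota$ is a vector of ones. Generic positive constants are $c_0$ and $C_0$. Limits are taken as $N,T\to\infty$, and 'w.p.a.1' means with probability approaching one. A standard Gaussian matrix has i.i.d. $N(0,1)$ entries. A stochastic matrix has non-negative rows summing to one. A random vector $a$ is $K$-sub-Gaussian if $Ee^{w^\top a}\le e^{K\|w\|^2/2}$ for all $w$.

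## 3 Model and Assumptions

Stack the observations of unit $i$ over time:

$$Y_i=\mu_i\iota+W_i\gamma+X_i\beta_{g_i}+\epsilon_i,\qquad g_i\in\{1,\dots,G_0\},\tag{3.1}$$

where $X_i$ is $T\times p$ and the number of regressors is fixed. As in the theory of **Chu**, the short-run coefficients $\gamma$ are common to all groups. In (1.1), the rows of $X_i$ are $(y_{i,t-1},x_{i,t})$ and $\beta_g=(\phi_g,-\phi_g\theta_g)^\top$. A box for $(\phi,\theta)$ on which $\phi<0$ becomes a trapezoid for $\beta$.

**Assumption 1** *The parameter space $\Theta\subset\mathbb R^p$ is compact and convex, $G_0\ge2$, and the $\beta_g$ are distinct interior points of $\Theta$. The group sizes satisfy $N_g/N\to\pi_g>0$.*

Let $W$ consist of $\iota$ and $N^{-1}\sum_iW_i$, with columns rescaled as convenient, and let $M$ project onto the orthogonal complement of its columns. Let $F_g$ be the average of $X_i$ over group $g$, and put

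$$F:=(F_1,\dots,F_{G_0}),\qquad V_i:=X_i-F_{g_i},\qquad V:=(V_1,\dots,V_N),\qquad e:=\sum_i\epsilon_i.$$

Since $M\iota=0$, any time-invariant component may first be removed from $X_i$. Let $L$ be the $T\times T$ lag matrix. We put $D=I$ in the *stationary case* and $D=I-L$ in the *unit-root case*. In both cases $\det D=1$, $\|D\|\le2$ and $\|D^{-1}\|\le T$.

**Assumption 2** *For a non-random sequence $\kappa\in[N^{-1/2},1]$, w.p.a.1:*

**(a)** *the singular values of $T^{-1/2}D(W,\kappa^{-1}F,N^{-1/2}e)$ lie in $[c_0,C_0]$;*

**(b)** $\|DV\|\le C_0\sqrt{N+T}$.

Write vectors in $\mathbb R^{Np}$ as $N$ blocks of length $p$. Let $\Pi$ project onto the vectors whose blocks sum to zero within each true group.

**Assumption 3** *For a constant $\tau>0$, possibly on an enlarged probability space:*

**(a)** *$V=V^\circ+\tau Z\Pi$, where $Z$ is standard Gaussian and independent of $(V^\circ,W,F,e)$;*

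**(b)** *$DV=V^\bullet+\tau Z^\bullet\Pi P$, where $Z^\bullet$ is standard Gaussian and independent of $(V^\bullet,W,F,e)$. Here $P=\mathrm{diag}(P_{g_1},\dots,P_{g_N})$, and the $P_g$ are fixed orthogonal projections for which the sets $\Theta_g:=\{b\in\Theta:P_gb=P_g\beta_g\}$ are pairwise disjoint.*

Assumption 2(a) says that the regression on the true group averages is well conditioned and does not fit perfectly. The number $\kappa$ measures the strength of the group trends: $\kappa=1$ is the setting that motivates CQL, and $\kappa=N^{-1/2}$ corresponds to no trends. Assumption 2(b) expresses weak dependence. Assumption 3 requires the regressors to contain some Gaussian white noise, however small, and leaves the law of the remainder free. In the stationary case we take $P_g=I$, so that (b) is the same as (a).

**Proposition 1** *Consider (1.1) under Assumption 1, with $\phi<0$ on $\Theta$, $\phi_g\in(-2,0)$, distinct non-zero $\theta_g$, and $y_{i,0}=-\mu_i/\phi_{g_i}+\epsilon_{i,0}$. Let $(Dx_i)_t=\kappa f_{g_i,t}+\nu_{i,t}$. Suppose that $f_{\cdot,t}\sim N(0,I)$, $\nu_{\cdot,t}\sim N(0,\Sigma_\nu)$ and $\epsilon_{\cdot,t}\sim N(0,\Sigma_\epsilon)$ are independent of one another and over time. The spatial covariance matrices $\Sigma_\nu,\Sigma_\epsilon$ may be any matrices with eigenvalues in $[c_0,C_0]$. Then Assumptions 2 and 3 hold in both cases. They also hold with $\kappa=N^{-1/2}$ if $f\equiv0$.*

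## 4 Estimation with Unknown Group Memberships

Fix a number of labels $G$. For slopes $b\in\Theta^G$ and an assignment $u\in\{1,\dots,G\}^N$, define

$$S(b,u):=\frac1{NT}\Big\|M\sum_{i=1}^N(Y_i-X_ib_{u_i})\Big\|^2.$$

The CQL estimator $(\hat b,\hat u)$ is any minimizer of $S$ (see (4.11) and (C.3) in **Chu**), and $\hat\sigma^2:=S(\hat b,\hat u)$ is its variance estimate.

Let $q_{gc}(u)$ be the fraction of group $g$ with label $c$, and write $\hat q:=q(\hat u)$. With $\bar b_g:=\sum_cq_{gc}(u)b_c$, put

$$d:=\big((N_g/N)(\beta_g-\bar b_g)\big)_{g\le G_0},\qquad v:=(b_{u_i}-\bar b_{g_i})_{i\le N}.$$

Then $\Pi v=v$. Because the $V_i$ sum to zero within groups,

$$NT\,S(b,u)=\|MR\|^2,\qquad R:=e+NFd-Vv.\tag{4.1}$$

We measure the error by $\mathcal L(b,u):=N^{-1}\sum_i\|b_{u_i}-\beta_{g_i}\|^2$, which is of the same order as $\|d\|^2+\|v\|^2/N$. When $G=G_0$, it tends to zero exactly when, after relabelling, the slopes converge to the truth and the misclassified fraction vanishes.

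To describe the limit, regard $b$ and $\beta$ as matrices with rows $b_c^\top$ and $\beta_g^\top$, and define

$$\mathcal F_G:=\{(b,q):b\in\Theta^G,\ q\text{ stochastic},\ qb=\beta\},\qquad H(q):=-\sum_{g,c}\pi_gq_{gc}\log q_{gc}.$$

The compact set $\mathcal F_G$ is non-empty exactly when the true slopes lie in the convex hull of $G$ points of $\Theta$, and in particular when $G\ge G_0$. In that case let

$$H^*:=\max_{(b,q)\in\mathcal F_G}H(q),\tag{4.2}$$

and let $\mathcal M_G$ be the set of maximizers.

Call $b$ *separated* if $P_gb_c\ne P_gb_k$ for all $g$ and all $c\ne k$. In the stationary case this only means that the $b_c$ are distinct. Call (4.2) *regular* if $H^*$ is the supremum of $H$ over the feasible pairs with $b$ separated.

## 5 Asymptotic Theory

### 5.1 The Limit in Wide Panels

**Theorem 1 (Maximum-Entropy Limit)** *Let Assumptions 1–3 hold, and let $G\ge2$.*

**(a)** *Let $\kappa^2T\to\infty$ and $\mathcal F_G\ne\emptyset$. Suppose either that $T\log T/N\to0$, or that $T/N\to0$ and (4.2) is regular. Then*

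$$\mathrm{dist}\big((\hat b,\hat q),\mathcal M_G\big)\xrightarrow{p}0,\qquad\frac T{2N}\log\hat\sigma^2\xrightarrow{p}-H^*.$$

**(b)** *If $\kappa^2T\to0$, then $\hat q_{gc}\xrightarrow{p}1/G$ for all $g,c$, and $\frac T{2N}\log\hat\sigma^2\xrightarrow{p}-\log G$.*

The limit in (a) depends only on $\Theta$, $G$, the true slopes and the group shares. Part (b) covers all wide panels without trends, where the estimated labels are asymptotically independent of the true ones. The next theorem describes $\mathcal M_G$.

**Theorem 2 (Geometry of the Limit)** *Let Assumptions 1 and 3 hold, and let $(b,q)\in\mathcal M_G$.*

**(a)** *Every label $c$ with the largest share $\sum_g\pi_gq_{gc}$ has $b_c$ on the boundary of $\Theta$. Moreover, $H^*>0$.*

**(b)** *Problem (4.2) is regular if $G=2$, or if all entries of $q$ are positive. In the stationary case it is also regular if $G=G_0$ and the $\beta_g$ are affinely independent.*

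**(c)** *Let $G=G_0$, $\bar\beta:=G^{-1}\sum_g\beta_g$ and $\pi_{\min}:=\min_g\pi_g$. Suppose that, for some $\alpha\ge1$, $\Theta$ contains all the points $\bar\beta+\alpha(\beta_g-\bar\beta)$. Then, under every relabelling,*

$$\sum_g\pi_gq_{gg}\le\frac1G+\frac{\sqrt G}\alpha,\qquad\max_{c,k}\|b_c-b_k\|\ge\alpha\|\beta_1-\beta_2\|\sqrt{\frac{\pi_{\min}}{2G}}.$$

*If $\alpha^2>G^2/\pi_{\min}$, then (4.2) is regular.*

Thus, as the parameter space expands, the limiting slopes diverge and the classification approaches random guessing.

**Remark 5.1** In the example of the Introduction, feasibility gives $|q_{11}-q_{21}|=2\beta_0/|b_1-b_2|\ge\beta_0/B$. The binary entropy is symmetric and strictly concave. Hence, up to relabelling, the only maximizer has slopes $\pm B$ and $q_{12}=q_{21}=\frac12(1-\beta_0/B)$.

### 5.2 Consistency and the Number of Groups

The remaining results concern the stationary case. The first one requires predetermined regressors, as in Proposition 1.

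**Assumption 4** *For some filtration $(\mathcal H_t)$, row $t$ of $(W,X_1,\dots,X_N)$ is $\mathcal H_t$-measurable, $e_t$ is $\mathcal H_{t+1}$-measurable, $E[e_t|\mathcal H_t]=0$, and $E[e_t^2|\mathcal H_t]\le C_0N$.*

**Theorem 3 (Consistency)** *In the stationary case, let Assumptions 1–4 hold and let $G=G_0$. Then $\mathcal L(\hat b,\hat u)\xrightarrow{p}0$ if and only if $T/N\to\infty$. In that event $\mathcal L(\hat b,\hat u)=O_p(N/T)$.*

**Chu** selects the number of groups by minimizing $\hat\sigma_G^2+G\omega_N$, where $\hat\sigma_G^2$ is the variance estimate with $G$ labels, $\omega_N\to\infty$ and $\omega_N=o(N)$. Let $\hat G$ be the minimizer over $1\le G\le\bar G$, for a fixed $\bar G\ge G_0$. Let $G^\dagger$ be the least number of vertices of a polytope that lies in $\Theta$ and contains all the true slopes.

**Theorem 4 (Number of Groups)** *In the stationary case, let Assumptions 1 and 2 hold, with $N$ and $T$ diverging at any relative rate. If $\kappa=1$, then $\hat G=G^\dagger$ w.p.a.1. If $\kappa=N^{-1/2}$, then $\hat G=1$ w.p.a.1.*

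For (1.1) on a box, $\Theta$ is itself a quadrilateral. The criterion therefore selects at most four groups, however many there are.

**Remark 5.2** Theorems 5 and 7 of **Chu** rely on his Assumption 7, under which a Gram matrix of $Gp+G+1$ series, built from averages over candidate groups, is asymptotically non-singular. Under our Assumption 2(b), with $D=I$ and $G=G_0$, each such series lies within $o_p(\sqrt T)$ of one space of dimension $Gp+1$, generated by $F$ and $\iota$. That assumption therefore fails. His Assumption 9(a), used for his Theorem 11, involves a Gram matrix containing both individual series and their averages, and this matrix is singular at the true parameter. His results for known memberships are not affected.

### 5.3 Restoring the Oracle Property

Every pair in $\mathcal F_G$ describes a mean-preserving spread of the true distribution of slopes. A strictly convex penalty therefore favours the truth. Let $(\check b,\check u)$ minimize

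$$S(b,u)+\lambda\sum_{i=1}^N\|b_{u_i}\|^2.$$

**Theorem 5 (Penalized CQL)** *In the stationary case, let Assumptions 1 and 2 hold with $\kappa=1$, and let $G=G_0$. Let $\lambda\to0$, $\lambda T\to\infty$ and $\lambda\ge N^{-1/2}$; for example, $\lambda=\min(N,T)^{-1/2}$. Then $\mathcal L(\check b,\check u)=O_p(\lambda^2+T^{-1})$. If, in addition,*

$$\max_i\|(W,F,N^{-1/2}e)^\top V_i\|=o_p(T),\tag{5.1}$$

*then $\check u$ is the true partition w.p.a.1. In the setting of Proposition 1, (5.1) holds whenever $\log N=o(T)$.*

Under (5.1), refitting the slopes by CQL on the partition $\check u$ gives the known-membership estimator w.p.a.1.

## 6 Conclusion

In wide panels, CQL maximizes the entropy of the classification subject to fitting the group trends. A ridge penalty reverses this preference. We have not determined the limit when $T/N$ tends to a positive constant, nor the limit of the slopes when $\kappa^2T\to0$. Theorems 3–5 are proved for stationary covariates only.

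---

# Supplemental Material

## A Mathematical Proofs

We work on the event in Assumption 2. Since $MR$ differs from $R$ by an element of the span of $W$, and $\|D\|\le2$, we have for all $(b,u)$

$$2\sqrt{NT\,S(b,u)}\ \ge\ c_0\sqrt T\big(\sqrt N+\kappa N\|d\|\big)-C_0\sqrt{N+T}\,\|v\|.\tag{A.1}$$

Also $\|v\|\le C_0\sqrt N$ and $\|DV\|_F^2\le\min(T,Np)\|DV\|^2\le C_0NT$. Lemmas 3 and 4 are in Section A.3, and the standard facts (K1)–(K3) are in Section A.4.

### A.1 Proofs of Results in Sections 3 and 5.1

**Lemma 1** *Let Assumptions 1–3 hold and let $T/N\to0$. For every $\eta>0$, w.p.a.1,*

$$S(b,u)\ge\exp\{-2(N/T)(H(q(u))+\eta)\}\quad\text{for all }(b,u).$$

**Proof of Lemma 1.** Put $r_u:=\sqrt{NT}\exp\{-(N/T)(H(q(u))+\eta)\}$. A violating pair has $\|MR\|<r_u$, and then (A.1) gives $\|v\|\ge c_0\sqrt T$.

Since $\|D^{-1}\|\le T$, both $R$ and $v$ are $N^3$-Lipschitz in $b$ for large $N$. Take a non-random net of $\Theta^G$ with mesh $N^{-3}e^{-(N/T)(\log G+\eta)}$. It has $\exp\{O(\log N+N/T)\}=e^{o(N)}$ points. A violation yields a net point with $\|MR\|\le2r_u$ and $\|v\|\ge c_0\sqrt T$, for a smaller $c_0$.

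Fix $u$ and a net point with $\|v\|\ge c_0\sqrt T$. Given $(V^\circ,W,F,e)$, the vector $MR$ is Gaussian with covariance $\tau^2\|v\|^2M$, of rank $m=T-O(1)$. Multiplying its maximal density by the volume of a ball gives

$$\Pr(\|MR\|\le2r_u\mid V^\circ,W,F,e)\le\Big(\frac{C_0r_u}{\sqrt m\,\|v\|}\Big)^m\le e^{-N(H(q(u))+\eta)+o(N)},$$

because $T\log(N/T)=o(N)$. There are polynomially many matrices $q(u)$, each shared by at most $e^{NH(q(u))+o(N)}$ assignments. A union bound completes the proof. ■

**Lemma 2** *Let Assumptions 1–3 hold and let $T/N\to0$. Let $q$ be a fixed stochastic matrix, and let $b=b^N\in\Theta^G$ be non-random. Suppose that:*

**(i)** $\kappa\sqrt T\,\|qb-\beta\|\to0$;

**(ii)** *$\delta:=\min\{1,\min_{g,\,c\ne k}\|P_g(b_c-b_k)\|\}$ satisfies $T\log(1/\delta)=o(N)$;*

**(iii)** *$\liminf\|P_g(b_c-b_k)\|>0$ for some $g,c,k$ with $q_{gc}q_{gk}>0$.*

*Then, for every $h\in(0,H(q))$, w.p.a.1 some $u$ satisfies $S(b,u)\le e^{-2hN/T}$.*

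**Proof of Lemma 2.** Say that (iii) holds for group 1 and labels 1, 2. Fix counts $n_{gc}=N_gq_{gc}+O(1)$ with $\sum_cn_{gc}=N_g$, and consider only assignments with these counts. They all have the same $d$. By (i) and Assumption 2(a), $\|D(e+NFd)\|=o(N)$.

STEP 1 (Splitting the units). For a small $\eta>0$, draw $n=\lfloor\eta N\rfloor$ disjoint ordered pairs uniformly from group 1, independently of everything else. Pair $j$ receives labels $(1,2)$ if $s_j=1$, and $(2,1)$ if $s_j=-1$. Let $\Omega$ be the set of labellings of the unpaired units that complete the counts. Choose $\eta<\frac12\pi_1\min(q_{11},q_{12})$ so small that, by Stirling's formula, $|\Omega|\ge e^{(h+3\eta')N}$ for some $\eta'>0$.

Let $\mathcal E$ be the space of vectors in the range of $\Pi$ that vanish on the paired units. For $s\in\{\pm1\}^n$ and $\omega\in\Omega$,

$$v=\bar v+\sum_js_j\psi_j+v_\omega.$$

Here $\bar v$ is the average of $v$ over all $(s,\omega)$, the vector $\psi_j$ has blocks $\pm(b_1-b_2)/2$ on pair $j$ and zeros elsewhere, and $v_\omega\in\mathcal E$. The vectors $\bar v$ and $\psi_j$ lie in the range of $\Pi$ and are orthogonal to $\mathcal E$. The projection $P$ commutes with $\Pi$ and preserves $\mathcal E$ and $\mathcal E^\perp$.

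Over the draw of the pairs, $\bar v$ is a uniformly permuted bounded array on group 1 with sum zero, and it vanishes elsewhere. Lemma 4 and (K1) give $\|DV\bar v\|=O_p(\sqrt{NT})$. Hence $z:=D(e+NFd-V\bar v)$ has norm $o_p(N)$.

STEP 2 (Cancelling $z$ on average). Let $K$ be the $T\times n$ matrix with columns $DV\psi_j$, so that $\|K\|\le C_0\sqrt N$. The vectors $P\psi_j$ are orthogonal and have a common length bounded away from zero. Given the pairs and $V^\bullet$, therefore, $K$ is a fixed matrix plus $\tau'$ times a standard Gaussian matrix, where $\tau'\ge c_0$.

For a unit vector $w$, the coordinates of $K^\top w$ are then independent, and each exceeds $\tau'/2$ in absolute value with probability at least $0.6$. By Hoeffding's inequality, $\|K^\top w\|_1\ge\tau'n/4$ except with probability $e^{-n/50}$. The map $w\mapsto\|K^\top w\|_1$ is $C_0N$-Lipschitz. A net of the sphere with $e^{O(T)}$ points thus shows that, w.p.a.1,

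$$\|K^\top w\|_1\ge c_0N\|w\|\quad\text{for all }w.$$

The left side is the support function of the convex set $K[-1,1]^n$, so this set contains the ball of radius $c_0N$. Hence $z=K\bar s$ for some $\bar s\in[-1,1]^n$, which we take of minimal norm.

STEP 3 (Hitting a small ball). Condition on the pairs, on $(V^\bullet,W,F,e)$, and on the restriction of $Z^\bullet$ to $\mathcal E^\perp$. This fixes $z$, $K$ and $\bar s$, and leaves $Z^\bullet$ standard Gaussian on $\mathcal E$. By (K2) we may assume that $\|K\|,\|V^\bullet\|\le C_0\sqrt N$.

Draw independently $\omega$ uniform on $\Omega$, signs $s_j$ with means $\bar s_j$, and $\zeta$ uniform on the ball of radius $r:=\sqrt{NT}e^{-hN/T}$ in $\mathbb R^T$. The length $\ell:=\|Pv_\omega\|$ depends only on the counts, and it is of exact order $\sqrt N$ by (iii). Put

$$x:=Pv_\omega/\ell,\qquad a:=-(\tau\ell)^{-1}\{K(s-\bar s)+V^\bullet v_\omega+D\zeta\}.$$

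Then $D(R-\zeta)=\tau\ell(a-Z^\bullet x)$. So it suffices to find $(s,\omega,\zeta)$ with $Z^\bullet x=a$, for then $\|MR\|\le\|\zeta\|\le r$. We check the three conditions of Lemma 3.

First, Lemma 4, Hoeffding's lemma and (K1) show that $\sqrt Nx$ and $a$ are $C_0$-sub-Gaussian.

Second, $\det D=1$, and the ball contains a cube of side $2r/\sqrt T$. Given $(s,\omega)$, and hence given $x$, the density of $a$ is therefore at most $(\tau\ell\sqrt T/(2r))^T\le e^{(h+\eta')N}$.

Third, let $\varepsilon:=\delta^2T/N$, so that $T\log(1/\varepsilon)=o(N)$. Suppose that two labellings both have their vector $x$ within $\sqrt{2\varepsilon}$ of a given point. Then they differ in at most $8\varepsilon\ell^2/\delta^2=O(T)$ units. A Hamming ball of radius $O(T)$ has $e^{o(N)}$ elements. For an independent copy $x'$ it follows that

$$\Pr(|x^\top x'|\ge1-\varepsilon)\le e^{o(N)}/|\Omega|\le e^{-(h+2\eta')N}.$$

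By Lemma 3, w.p.a.1 the conditional density of $a$ is positive at $Z^\bullet x$ for some value of $x$. This gives the required $(s,\omega,\zeta)$. ■

**Proof of Theorem 2.** (a) Let label $c$ have the largest share, and suppose that $b_c$ is interior. Since $\beta_1\ne\beta_2$, some column $k$ of $q$ differs from column $c$. For small $t>0$, make the replacements

$$b_c\to\frac{b_c-tb_k}{1-t},\qquad q_{gc}\to(1-t)q_{gc},\qquad q_{gk}\to q_{gk}+tq_{gc}.$$

They preserve feasibility. The right derivative of $H$ at $t=0$, which may be $+\infty$, is

$$\sum_g\pi_gq_{gc}\log\frac{q_{gc}}{q_{gk}}>\sum_g\pi_g(q_{gc}-q_{gk})\ge0,$$

since $x\log(x/y)>x-y$ whenever $x\ne y$. This contradicts maximality.

We next claim that every maximizer satisfies

$$P_gb_c\ne P_gb_k\quad\text{for some }g,c,k\text{ with }q_{gc}q_{gk}>0.\tag{A.2}$$

Otherwise $q_{gc}>0$ implies $b_c\in\Theta_g$, so each label is used by at most one group. Replacing each used $b_c$ by the true slope of that group gives a maximizer whose used slopes are all interior. We have just excluded this. Finally, (A.2) implies $H^*>0$.

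(b) The sets $\Theta_g$ are disjoint, so each $P_g$ is non-constant on the true slopes. It is therefore non-constant on the convex hull of any feasible $b$. If $G=2$, this makes $b$ separated. If $G=G_0$ and the $\beta_g$ are affinely independent, the hull has dimension $G-1$, so the $b_c$ are distinct.

Now let $(b,q)$ be any feasible pair with $q$ positive. Generic points of the hull are separated, so $Ab$ is separated for some stochastic $G\times G$ matrix $A$. Put $A_t:=(1-t)I+tA$. For small $t>0$, the pair $(A_tb,\,qA_t^{-1})$ is feasible and separated, and it tends to $(b,q)$ as $t\to0$.

(c) The dilated points are feasible with the matrix $\alpha^{-1}I+(1-\alpha^{-1})\iota\iota^\top/G$. Each row of this matrix has $\chi^2$-divergence $(G-1)/\alpha^2$ from the uniform law $\mathsf U$, and this bounds its Kullback–Leibler divergence. Hence the rows $q_g$ of a maximizer satisfy

$$\sum_g\pi_g\,\mathrm{KL}(q_g\|\mathsf U)=\log G-H^*\le(G-1)/\alpha^2.$$

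Pinsker's inequality gives the first bound. It also shows that $q_1$ and $q_2$ are within $\sqrt{2G/\pi_{\min}}/\alpha$ in total variation. The second bound follows because $\|\beta_1-\beta_2\|$ is at most this distance times $\max_{c,k}\|b_c-b_k\|$. A row with a zero entry has divergence at least $1/G$. So $q$ is positive when $\alpha^2>G^2/\pi_{\min}$, and (b) applies. ■

**Proof of Theorem 1.** (a) Fix $h\in(0,H^*)$. If (4.2) is regular, apply Lemma 2 to a fixed separated feasible pair with $H(q)>h$.

If instead $T\log T=o(N)$, then $T\log N=o(N)$. Take $(b,q)\in\mathcal M_G$ and a separated $b'\in\Theta^G$, and apply Lemma 2 to $(1-N^{-1})b+N^{-1}b'$. Condition (i) holds because $\kappa\sqrt T/N\to0$, condition (ii) holds with $\delta\ge c_0/N$, and condition (iii) is (A.2).

In both cases $\hat\sigma^2\le e^{-2hN/T}$ w.p.a.1. Together with Lemma 1, this gives

$$H^*-o_p(1)\le-\frac T{2N}\log\hat\sigma^2\le H(\hat q)+o_p(1).\tag{A.3}$$

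Since $\hat\sigma^2\le1$, (A.1) yields $\|\hat d\|\le C_0/(\kappa\sqrt T)\to0$. By compactness, the distance from $(\hat b,\hat q)$ to $\mathcal F_G$ tends to zero, so $H(\hat q)\le H^*+o_p(1)$. Both claims follow from (A.3), compactness and the continuity of $H$.

(b) Here $T/N\le\kappa^2T\to0$. Lemma 2 applies to the uniform $q$ and any fixed separated $b$. Thus (A.3) holds with $\log G$ in place of $H^*$, and only the uniform $q$ attains this entropy. ■

**Proof of Proposition 1.** Add $\mu_i/\phi_{g_i}$ to $y_{i,t}$, which removes the fixed effect. Suppressing $i$, write $y=(y_0,\dots,y_{T-1})^\top$, $\epsilon^-=(\epsilon_0,\dots,\epsilon_{T-1})^\top$, $\xi=y-\theta x$ and $\Phi=I-(1+\phi)L$. Both $\Phi$ and $\Phi^{-1}$ are bounded, and

$$\Phi Dy=D\epsilon^--\phi\theta LDx,\qquad\Phi\xi=\epsilon^--\theta(I-L)x.\tag{A.4}$$

By the first identity, $DV$ is a centered Gaussian matrix whose entries have covariance matrix at most $C_0I$. So (K2) gives Assumption 2(b).

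Let $\eta_{g,t}$ be $\kappa^{-1}$ times the group average of $(Dx_i)_t$. This is white noise with covariance between $c_0I$ and $C_0I$. For $t\ge2$, row $t$ of $D(\kappa^{-1}F,N^{-1/2}e)$ equals

$$\big((-\phi_g\theta_g\eta_{g,t-1},\ \eta_{g,t})_{g},\ N^{-1/2}e_t\big)$$

plus an independent vector, so its covariance is at least $c_0I$. The columns are centered Gaussian vectors with covariance at most $C_0I$. Scale $W$ so that $\|DW\|=\sqrt T$. Then (K3) gives Assumption 2(a).

By the second identity in (A.4), the array $\Xi=(\xi_i,Dx_i)_i$ is the image of $(\epsilon_i^-,Dx_i)_i$ under a bounded linear map with bounded inverse. Given $f$, its covariance is thus at least $c_0I$. The same is true of $X=(X_i)_i$, since $\Xi$ is a bounded invertible linear image of $X$.

We may therefore split independent white noise off all the coordinates of $X$, or off the coordinates $Dx_i$ of $\Xi$. The within-group deviations of this noise are independent of its group means, and $(F,e)$ depends only on the group means of $X$ and on $\epsilon_{\cdot,T}$. The first splitting gives Assumption 3(a). Since $DX_i=(D\xi_i+\theta_{g_i}Dx_i,\ Dx_i)$, the second gives Assumption 3(b) in the unit-root case, with $P_g$ the projection onto $(\theta_g,1)^\top$. The sets $\Theta_g$ are then given by $\theta=\theta_g$, so they are disjoint. ■

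### A.2 Proofs of Results in Sections 5.2 and 5.3

**Proof of Theorem 3.** We treat three cases. Passing to subsequences, these suffice.

⋄ *$T/N\to\infty$.* Let $A:=(W,\kappa^{-1}F,V)$. The optimal residual is $e+A\vartheta$, where $\vartheta=(\hat\gamma,\kappa N\hat d,-\hat v)$ for some $\hat\gamma$. Its norm is at most $\|e\|$, so

$$\|A\vartheta\|^2\le2\|A^\top e\|\,\|\vartheta\|.$$

W.p.a.1, $\|A\|_F^2\le C_0NT$. Stop the martingale $\sum_tA_te_t$ before the running sum of squared row norms exceeds this bound. Assumption 4 then gives $\|A^\top e\|=O_p(N\sqrt T)$.

Next project $A\vartheta$ off the $O(N)$ columns of $(W,F,V^\circ)$. What remains is $-\tau$ times a standard Gaussian matrix, with $T-O(N)$ rows and $Np$ columns, applied to $\hat v$. By (K2), $\|A\vartheta\|\ge c_0\sqrt T\|\hat v\|$. Assumption 2 also gives $\|A\vartheta\|\ge c_0\sqrt T\|(\hat\gamma,\kappa N\hat d)\|-C_0\sqrt T\|\hat v\|$. Together these yield $\|A\vartheta\|\ge c_0\sqrt T\|\vartheta\|$, whence $\|\vartheta\|=O_p(N/\sqrt T)$. As $\kappa^2\ge1/N$, we obtain $\mathcal L=O_p(N/T)$.

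⋄ *$T/N\to0$.* The construction for Theorem 2(c), with $\alpha$ slightly above one, gives a feasible pair with $q$ positive. The proof of Theorem 2(b) makes it separated. Lemmas 1 and 2 then give $H(\hat q)\ge c_0$ w.p.a.1, whereas consistency would force $H(\hat q)\xrightarrow{p}0$.

⋄ *$T/N$ tends to a positive constant.* Suppose that $\mathcal L\xrightarrow{p}0$, and choose $\varepsilon_N\to0$ with $\|\hat d\|\le\varepsilon_N$ w.p.a.1. Let $\tilde d$ minimize $\|M(e+NFd)\|$ over $\|d\|\le\varepsilon_N$, and put $r:=M(e+NF\tilde d)$. Then $\|r\|$ is of exact order $N$, and

$$\sqrt{NT}\,\hat\sigma\ge\|r\|-\|V\|\|\hat v\|=\|r\|-o_p(N).\tag{A.5}$$

We construct a better fit. Fix a small $t>0$, and put $k=\lfloor tN_1\rfloor$, $t_N=k/N_1$ and $\tilde\beta_g=\beta_g-N\tilde d_g/N_g$. Let $b_g=\tilde\beta_g$ for $g\ge2$, and let $b_1=(\tilde\beta_1-t_N\tilde\beta_2)/(1-t_N)$. These points lie in $\Theta$. Give label 2 to a set $J$ of $k$ units of group 1, and give all other units their true labels. Then $d=\tilde d$. With $w=b_2-b_1$, we have $v_i=(\mathbf 1\{i\in J\}-t_N)w$ on group 1 and $v_i=0$ elsewhere.

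Let $Z_i$ be the $i$-th block of $Z$. Given $(V^\circ,W,F,e)$, the variables $r^\top Z_iw/(\|r\|\|w\|)$ are i.i.d. standard normal. Let $J$ index the $k$ largest in group 1. Then $r^\top Zv\ge c_0tz_tN^2-o_p(N^2)$, where $z_t$ is the upper $t$-quantile of $N(0,1)$. Moreover, $J$ is conditionally uniform, so $r^\top V^\circ v=O_p(N^{3/2})$ by Lemma 4 and (K2). Since $\|Vv\|^2\le C_0tN^2$,

$$\|r-MVv\|^2\le\|r\|^2-tN^2(c_0z_t-C_0)+o_p(N^2),$$

with constants independent of $t$. For small $t$ this contradicts (A.5). ■

**Proof of Theorem 4.** Let $\kappa=1$, and take $(b,q)\in\mathcal F_{G^\dagger}$. Draw $u$ uniformly among the assignments with fixed counts $N_gq_{gc}+O(1)$. Then $\|NFd\|\le C_0\sqrt T$, and $\|Vv\|=O_p(\sqrt{NT})$ by Lemma 4. Hence $\hat\sigma^2_{G^\dagger}=O_p(1)$, and $\omega_N\to\infty$ excludes $G>G^\dagger$.

For $G<G^\dagger$, the set $\mathcal F_G$ is empty, so compactness gives $\|d\|\ge c_0$ for all $(b,u)$. Then (A.1) gives $\hat\sigma_G^2\ge c_0N$, which dominates $\omega_N$.

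If $\kappa=N^{-1/2}$ and $G=1$, then $v=0$ and $\|NFd\|\le C_0\sqrt{NT}$. So $\hat\sigma_1^2=O_p(1)$, which excludes $G>1$. ■

**Proof of Theorem 5.** Evaluate $d$ and $v$ at $(\check b,\check u)$, and put $r:=M(e+NFd)$. The penalty equals $\lambda\sum_gN_g\|\bar b_g\|^2+\lambda\|v\|^2$. Comparison with the true slopes and labels gives

$$\|r-MVv\|^2\le\|e\|^2+C_0\lambda N^2T\|d\|.$$

By Assumption 2(a), $\|r\|\ge c_0N\sqrt T\|d\|$. Since $\lambda\ge N^{-1/2}$, it follows that

$$\|r\|\le C_0\big(\lambda N\sqrt T+\|Vv\|\big).\tag{A.6}$$

Now compare with the true labels and the slopes $\bar b_g$, which lie in $\Theta$ by convexity. This competitor has the same $d$ and has $v=0$, so

$$\lambda NT\|v\|^2\le2r^\top Vv.\tag{A.7}$$

Insert (A.6) and Assumption 2(b) into (A.7). Because $N+T=o(\lambda NT)$, we get $\|v\|^2\le C_0(N+T)/T$. Then (A.6) gives $\|r\|\le C_0\lambda N\sqrt T$ and $\|d\|\le C_0\lambda$, which proves the rate.

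Relabel so that $\check b_g\xrightarrow{p}\beta_g$, and let $k$ be the number of misclassified units. These have $\|v_i\|\ge c_0$, and the others have $\|v_i\|\le C_0k/N$. Hence $\sum_i\|v_i\|\le C_0k\le C_0\|v\|^2$. Also $r=(W,F,N^{-1/2}e)\vartheta$ for some $\vartheta$ with $\|\vartheta\|\le C_0\lambda N$. By (5.1), the right side of (A.7) is $o_p(\lambda NT)\|v\|^2$. Thus $v=0$ and $k=0$ w.p.a.1.

In the setting of Proposition 1, $V$ is independent of $f$, and $e_t$ is independent of row $t$ of $V$. The part of each entry of $F$ not generated by $f$ has variance $O(1/N)$. So every entry of $T^{-1}(W,F,N^{-1/2}e)^\top V_i$ has mean $O(N^{-1/2})$. Now (K3) and a union bound give (5.1) when $\log N=o(T)$. ■

### A.3 Auxiliary Lemmata

**Lemma 3** *Let $T/N\to0$. Let $(x,a)$ be a random pair in which $x$ is a unit vector taking finitely many values and $a\in\mathbb R^T$. Let $(x',a')$ be an independent copy, and put $\rho:=x^\top x'$. Suppose that, for constants $K$ and $h_1<h_2$:*

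**(i)** *$\sqrt Nx$ and $a$ are $K$-sub-Gaussian;*

**(ii)** *$a$ has a conditional density $\mathsf p(\cdot|x)\le e^{h_1N}$;*

**(iii)** *$\Pr(|\rho|\ge1-\varepsilon)\le e^{-h_2N}$ for some $\varepsilon\in(0,\frac12)$ with $T\log(1/\varepsilon)=o(N)$.*

*If $Z$ is an independent standard Gaussian matrix with $T$ rows, then, with probability $1-o(1)$, $\mathsf p(Zx|x)>0$ for some value of $x$. The $o(1)$ term depends only on $N,T,\varepsilon,K,h_1,h_2$.*

**Proof of Lemma 3.** Let $\varphi$ be the $N(0,I_T)$ density and let $A:=\sqrt{NT}$. Define

$$U(x):=\frac{\mathsf p(Zx|x)}{\varphi(Zx)}\,\mathbf 1\{\|Zx\|^2\le A\},\qquad\bar U:=E[U(x)\mid Z].$$

Then $E\bar U=\Pr(\|a\|^2\le A)\ge1-KT/A\to1$. Since $\Pr(\bar U>0)\ge(E\bar U)^2/E\bar U^2$, it suffices to show that $E\bar U^2=E[U(x)U(x')]\le1+o(1)$.

For fixed $x,x'$ with $|\rho|<1$, the expectation of $U(x)U(x')$ over $Z$ is the conditional mean of $\Lambda\,\mathbf 1\{\|a\|^2,\|a'\|^2\le A\}$, where

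$$\Lambda:=(1-\rho^2)^{-T/2}\exp\Big\{\frac{2\rho\,a^\top a'-\rho^2(\|a\|^2+\|a'\|^2)}{2(1-\rho^2)}\Big\}$$

is the ratio of the joint Gaussian density to the product of its marginals. We distinguish three ranges of $\rho$.

⋄ *$|\rho|\ge1-\varepsilon$.* We have $U(x')\le e^{h_1N}(2\pi)^{T/2}e^{A/2}$ and $E[U(x)|x,x']\le1$. By (iii), the contribution is at most $e^{-(h_2-h_1)N+o(N)}$.

⋄ *$\frac12<|\rho|<1-\varepsilon$.* On the truncated region, $\Lambda\le\varepsilon^{-T/2}e^{A/2}=e^{o(N)}$. By (i), $\Pr(|\rho|>\frac12)\le2e^{-N/(8K)}$. So this contribution also vanishes.

⋄ *$|\rho|\le\frac12$.* With $\eta:=\sqrt{A/N}=(T/N)^{1/4}$,

$$\log\Lambda\le T\rho^2+2|\rho|\,|a^\top a'|\le2\eta N\rho^2+\eta\,(a^\top a')^2/A.$$

Given $x$, the variable $\sqrt N\rho$ is $K$-sub-Gaussian. So is $a^\top a'/\sqrt A$, given any $a$ with $\|a\|^2\le A$. By the Cauchy–Schwarz inequality and (K1), the contribution is at most

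$$(1-8K\eta)^{-1/4}(1-4K\eta)^{-1/4}\to1.\qquad■$$

Inequalities of the next type are known (see, e.g., Barber (2024)). We include a short proof.

**Lemma 4** *Let $(v_1,\dots,v_n)$ be a uniformly random ordering of $n$ fixed vectors with sum zero and diameter at most $B$. Then the stacked vector is $(B^2/2)$-sub-Gaussian.*

**Proof of Lemma 4.** Fix $w=(w_i)$, and let $\bar w_i$ be the average of $w_{i+1},\dots,w_n$. Reveal the $v_i$ in order. The martingale increments of $\sum_iw_i^\top v_i$ are

$$(w_i-\bar w_i)^\top(v_i-E[v_i|v_1,\dots,v_{i-1}]),\qquad i<n.$$

Each has conditional range at most $B\|w_i-\bar w_i\|$. Helmert's decomposition of a sum of squares gives $\sum_{i<n}\frac{n-i}{n-i+1}\|w_i-\bar w_i\|^2\le\|w\|^2$. Hoeffding's lemma now bounds the moment generating function by $e^{B^2\|w\|^2/4}$. ■

### A.4 Known Results

The following facts are standard (see, e.g., Vershynin (2018)).

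**(K1)** A $K$-sub-Gaussian vector $a$ is centered and has covariance at most $KI$. It satisfies $Ee^{t(w^\top a)^2}\le(1-2tK)^{-1/2}$ for $\|w\|\le1$ and $0\le2tK<1$. The uniform law on a centered ball of radius $r$ in $\mathbb R^T$ is $(r^2/T)$-sub-Gaussian.

**(K2)** A centered Gaussian $m\times n$ matrix whose entries have bounded covariance operator has norm at most $C_0\sqrt{m+n}$ w.p.a.1 as $m+n\to\infty$. If it is standard and $m/n\to\infty$, its smallest singular value exceeds $\sqrt m/2$ w.p.a.1.

**(K3)** (Hanson–Wright.) Let $a,a'\in\mathbb R^T$ be centered and jointly Gaussian, with covariances at most $C_0I$. Then $\Pr(|a^\top a'-Ea^\top a'|>tT)\le2e^{-c_0t^2T}$ for $0<t\le1$. The same bound holds if $a'$ is non-random with $\|a'\|\le\sqrt T$.
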